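# Counter Braids: A Short Proof of the Message Passing Rate Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a fraction $\epsilon$ of the flows in one layer of Counter Braids exceed the minimum size. Lu, Montanari and Prabhakar gave two upper bounds on the asymptotic number of counters per flow needed for message passing decoding: $\epsilon\log(1/\epsilon)/(\log 2)^2$ for $\epsilon<1/2$, and $\sqrt\epsilon$ for all $\epsilon$. We give one short, self-contained proof of both. A Bloom filter accounts for the logarithmic term, and a single linear inequality accounts for the square root. For fixed $\epsilon$ and any rate above these bounds, our random graphs have bounded flow degrees and recover any given vector of that sparsity exactly, with probability tending to one as the number of flows grows.**

## I. Introduction

A router that measures $n$ flows may lack the fast memory for $n$ counters. Counter Braids [1] let the flows share counters and reconstruct their sizes afterwards by message passing. Call a flow *light* if it has the minimum size and *heavy* otherwise. When only a fraction $\epsilon$ of the flows are heavy, decoding one layer is a sparse recovery problem. Its cost is the *d-rate*, the number of counters per flow.

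Lu, Montanari and Prabhakar [2] bounded the optimal d-rate by $\kappa_*\epsilon\log(1/\epsilon)$ in the sparse regime, where $\kappa_*=1/(\log2)^2$, and by $\sqrt\epsilon$ in general. Their constant comes from tuning a nonlinear recursion. It is also the constant in the size of a Bloom filter [3], and we turn this coincidence into a proof.

A light flow is decoded at once if one of its counters holds no heavy flow. A table of $\epsilon n/\log 2$ counters therefore halves the number of undecoded light flows. After about $\log_2(1/\epsilon)$ halvings the remaining problem is dense, and the square root bound solves it with $O(\epsilon n)$ further counters. Stopping three halvings early saves enough to pay for these. The square root bound itself reduces to the power series of $\log\frac1{1-y}$.

### A. Comparison with Earlier Work

The proof in [2] develops density evolution for general degree distributions, together with an exchange of limits, of which the upper bounds need only the easy half. It then treats the two regimes separately. The dense regime rests on the capacity-achieving erasure codes of [4]. The sparse regime uses estimates on a nonlinear recursion with flow degree $1+\log_2(1/\epsilon)$. When that degree is an integer, the ensemble has d-rate $\kappa_*\epsilon\log(1/\epsilon)+\epsilon/\log2$, in agreement with the $O(\epsilon)$ term in the abstract of [2]. Rosnes and Graell i Amat [5] later extended the density evolution analysis to spatially coupled graphs.

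We keep one computation on a random tree, and it is linear. The sparse regime needs no recursion of its own, and no coding theorem is quoted. We obtain the sparse bound with no $O(\epsilon)$ term and no integrality condition.

The ingredients have earlier sources.

- The marking rules of Section II are a form of the peeling decoder of [2]. They also appear in analyses of interval passing [6], [7].
- Removing zero coordinates in a first stage is familiar from Sudocodes [8], [9] and from two-stage group testing, where $\kappa_*$ also occurs [10]. Graphene [11] pairs a Bloom filter with a table decoded by peeling.
- Our degree distribution is the heavy tail distribution of [4], a truncation of the soliton distribution of [12]. We analyze it by the And-Or tree method of [13]. That it leads to $\sqrt\epsilon$ was observed in [2].
- Finishing with a small second graph follows [4], and peeling an acyclic random graph follows [14].

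Our contribution is the reduction of the sparse regime to the dense one, and the resulting joint proof.

### B. Main Results

Logarithms are natural unless a base is shown. A sequence of vectors has *sparsity* $\epsilon$ if $(\epsilon+o(1))n$ of the $n$ flows are heavy. Their sizes are arbitrary.

Following [2], the pair $(\beta,\epsilon)$ is *MP-achievable* if some sequence of graphs has d-rate tending to $\beta$ and error probability tending to zero on vectors of sparsity $\epsilon$. The number of iterations tends to infinity before $n$ does. Let $\beta_*(\epsilon)$ be the infimum of such $\beta$. The error probability analyzed in [2] is that of a single flow, averaged over a random graph. We bound the larger probability that any flow is decoded wrongly.

The first two theorems are the main results of [2], with strict inequality in the first.

**Theorem 1.** *For $0<\epsilon\le1/2$, we have $\beta_*(\epsilon)<\kappa_*\,\epsilon\log(1/\epsilon)$.*

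**Theorem 2.** *For $0\le\epsilon\le1$, we have $\beta_*(\epsilon)\le\sqrt\epsilon$.*

Both follow from one statement, in which $k$ counts the halvings.

**Theorem 3.** *Fix $\epsilon\in[0,1]$ and an integer $k\ge0$, with $k=0$ if $\epsilon=0$. Put $q=\epsilon+(1-\epsilon)2^{-k}$ and let*

$$\beta>\frac{k\epsilon}{\log2}+\sqrt{\epsilon q}.\tag{1}$$

*There are random graphs $\mathcal G_n$, with d-rate tending to $\beta$ and flow degrees bounded independently of $n$, that have the following property. For any given sequence of vectors $\mathbf f$ of sparsity $\epsilon$, with probability tending to one, the decoder outputs exactly $\mathbf f$ at all sufficiently large iterations.*

**Remark.** The success event in our proof depends on $\mathbf f$ only through its set of heavy flows. Averaging over that set gives deterministic graphs that succeed for all but a vanishing fraction of the sets of size $\lfloor\epsilon n\rfloor$, whatever the sizes of the heavy flows.

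## II. Proof Overview

### A. The Single-Layer Decoder

Flow $i$ has size $f_i\ge f_{\min}\ge0$ and uses a set $\partial i$ of at least two counters. Counter $a$ holds the flows in $\partial a$ and stores $c_a=\sum_{i\in\partial a}f_i$. The decoder of [1], [2] starts from $\nu_{ia}(0)=0$ and computes, for $t\ge1$,

$$\mu_{ai}(t)=\max\Big\{c_a-\sum_{j\in\partial a\setminus i}\nu_{ja}(t-1),\ f_{\min}\Big\},$$

$$\nu_{ia}(t)=\begin{cases}\min_{b\in\partial i\setminus a}\mu_{bi}(t)&t\text{ odd},\\ \max_{b\in\partial i\setminus a}\mu_{bi}(t)&t\text{ even}.\end{cases}$$

The estimate $\widehat f_i(t)$ is the same minimum or maximum, taken over all of $\partial i$.

We track its progress with *marks*. Initially, each light flow has a lower mark. Further marks are given one at a time, in any order and never twice, by two rules for a counter $a$ and a flow $i\in\partial a$.

- **(U)** If all flows in $\partial a\setminus i$ have lower marks, $a$ gives $i$ an upper mark.
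- **(L)** If all flows in $\partial a\setminus i$ have upper marks, $a$ gives $i$ a lower mark.

A flow with both marks is *solved*. In particular, a counter holding exactly one unsolved flow solves it.

### B. The Graph Ensemble

By (1), we can choose $\alpha,\eta>0$ and an integer $D\ge2$ such that, with $\theta=D/(D-1)$,

$$\alpha>\theta\sqrt{\epsilon q},\qquad \frac{k\epsilon}{\log2}+\alpha+2\eta=\beta.\tag{2}$$

The counters of $\mathcal G_n$ form three parts. All random choices are independent.

1. The *filter* consists of $k$ tables of $M=\lceil\epsilon n/\log2\rceil$ counters each. Every flow uses one uniformly random counter in each table.
2. The *soliton table* has $m=\lceil\alpha n\rceil$ counters. Every flow picks a degree $d\in\{2,\dots,D\}$ with probability $p_d=\theta/(d(d-1))$, and uses a uniformly random set of $d$ counters. The $p_d$ sum to $\theta(1-1/D)=1$.
3. The two *final tables* have $M'=\lceil\eta n\rceil$ counters each. Every flow uses one uniformly random counter in each.

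The d-rate tends to $\beta$, and flow degrees lie between $k+4$ and $k+D+2$. Each iteration therefore takes $O(n)$ operations.

### C. Proof of Main Results

We use four lemmas. The first is deterministic. In the others, $\mathbf f$ is a given sequence of vectors of sparsity $\epsilon$.

**Lemma 1.** *If flow $i$ is solved, then $\widehat f_i(t)=f_i$ for all large $t$.*

**Lemma 2.** *The filter solves all flows outside a set $V$ that contains the heavy flows, depends only on the filter and $\mathbf f$, and satisfies $|V|/n\to q$ in probability.*

**Lemma 3.** *The set $R$ of flows left unsolved by the filter and the soliton table satisfies $|R|/n\to0$ in probability.*

**Lemma 4.** *With probability tending to one, the final tables solve all of $R$.*

Theorem 3 follows from Lemmas 1 and 4. Theorem 2 is its case $k=0$, where $q=1$.

*Proof of Theorem 1.* Put $u=\log_2(1/\epsilon)\ge1$, so that $\kappa_*\epsilon\log(1/\epsilon)=\epsilon u/\log2$.

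If $u\le4$, Theorem 2 gives $\beta_*(\epsilon)\le\epsilon\,2^{u/2}$. The inequality $2^{u/2}<u/\log2$ holds at $u=1$ and $u=4$, hence between them by convexity.

If $u>4$, take $k=\lfloor u\rfloor-3$. Then $2^{-k}<16\epsilon$, so $q<17\epsilon$, and Theorem 3 gives

$$\beta_*(\epsilon)\le\epsilon\Big(\frac{u-3}{\log2}+\sqrt{17}\Big)<\frac{\epsilon u}{\log2},$$

because $\sqrt{17}<4.2<3/\log2$. ∎

Section III proves Lemma 1, and Section IV proves the other three.

## III. Marks and Messages

Substituting the value of $c_a$ gives

$$\mu_{ai}(t)=\max\Big\{f_i+\sum_{j\in\partial a\setminus i}\big(f_j-\nu_{ja}(t-1)\big),\ f_{\min}\Big\}.\tag{3}$$

By induction, $\mu_{ai}(t)$ and $\nu_{ia}(t)$ are at least $f_i$ for odd $t$, and lie in $[f_{\min},f_i]$ for even $t\ge2$. So each minimum or maximum formed at flow $i$ equals $f_i$ as soon as one of its terms does. The messages and estimate of a light flow are exact at all even $t\ge2$.

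It therefore suffices to prove the following claim: *if $a$ gives $i$ an upper (respectively lower) mark, then $\mu_{ai}(t)=f_i$ for all large odd (respectively even) $t$.* We use induction on the order of marking.

Suppose that $a$ gives $i$ an upper mark, and let $j\in\partial a\setminus i$. Either $j$ is light, or it received its lower mark earlier from a counter $b$. In the second case $b\ne a$, since otherwise $i$ would already have had an upper mark. In both cases $\nu_{ja}(t)=f_j$ for all large even $t$, and (3) gives the claim. For a lower mark, exchange upper with lower and odd with even; only the second case arises. ∎

## IV. Analysis of the Ensemble

### A. Proof of Lemma 2

Let $V$ consist of the heavy flows and of those light flows whose $k$ filter counters all hold a heavy flow. Every other flow is solved by rule (U). For $k=0$, the set $V$ contains all flows and we are done.

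Otherwise, let $K=(\epsilon+o(1))n$ be the number of heavy flows. A given filter counter holds none of them with probability $(1-1/M)^K\to1/2$. Two given counters of one table both hold none with probability $(1-2/M)^K\to1/4$. Two light flows use the same counter of a given table with probability $1/M\to0$.

The tables are independent. Hence one light flow lies in $V$ with probability tending to $2^{-k}$, and two do with probability tending to $4^{-k}$. Thus $|V|/n$ has mean tending to $q$ and variance tending to zero. ∎

### B. Proof of Lemma 3

Condition on the filter. By Lemma 2 we may assume $|V|/n\to q$. Flows outside $V$ are solved and never obstruct a rule, so we ignore them. All counters and degrees in this proof refer to the soliton table.

*The tree.* Fix $i\in V$, reveal its counters, and explore breadth first from one of them, $a$. Visiting a counter means revealing the unrevealed flows that use it, together with all their counters.

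Suppose that boundedly many flows have been revealed. The others are still independent, each conditioned only on avoiding the counters already visited. Each therefore has degree $d$ and uses the current counter with probability $(1+o(1))\,dp_d/m$. If it does, its other counters are uniform among the unvisited ones, so with probability $1-o(1)$ no counter is met twice.

By the Poisson limit of the multinomial distribution, the exploration to any fixed depth can thus be coupled, with probability $1-o(1)$, to the following random tree, which is almost surely finite up to that depth. For each $d$, every counter has independent Poisson numbers of heavy and light child flows of degree $d$, with means

$$\frac{\epsilon}{\alpha}\,dp_d\qquad\text{and}\qquad\frac{q-\epsilon}{\alpha}\,dp_d .$$

Each such flow has $d-1$ child counters.

*Blocking.* Declare every counter of the tree to be $0$-blocked. For $t\ge1$, a flow *$t$-blocks* its parent if all its child counters are $(t-1)$-blocked and, when $t$ is odd, the flow is heavy. A counter is *$t$-blocked* if some child flow $t$-blocks it.

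If a counter is not $t$-blocked, then all its child flows obtain lower marks when $t$ is odd, and upper marks when $t$ is even. Indeed, each child is either light with $t$ odd, or has a child counter that is not $(t-1)$-blocked. By induction, that counter gives it the required mark. Consequently, if $a$ is neither $t$-blocked nor $(t+1)$-blocked, all its children are solved, and so is $i$.

*Contraction.* Let $y_t$ be the probability that a counter is $t$-blocked, so $y_0=1$. Distinct subtrees are independent. Hence, for $t\ge1$, the number of children that $t$-block a counter is Poisson with the finite mean

$$s_t=w_t\sum_{d=2}^D dp_d\,y_{t-1}^{\,d-1},\qquad w_t=\begin{cases}\epsilon/\alpha&t\text{ odd},\\ q/\alpha&t\text{ even},\end{cases}$$

and $y_t=1-e^{-s_t}$. Since $dp_d=\theta/(d-1)$, for $t\ge2$ we have

$$s_t=\theta w_t\sum_{j=1}^{D-1}\frac{y_{t-1}^{\,j}}{j}\ \le\ \theta w_t\log\frac1{1-y_{t-1}}\ =\ \theta w_t\,s_{t-1}.\tag{4}$$

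Two steps multiply $s_t$ by at most $\theta^2\epsilon q/\alpha^2$, which is less than one by (2). Therefore $y_t\to0$.

For each fixed $t$, we have shown that $\mathbb P(i\in R)\le y_t+y_{t+1}+o(1)$, uniformly in $i\in V$. It follows that $\mathbb E|R|=o(n)$, and Markov's inequality proves the lemma. ∎

### C. Proof of Lemma 4

The final tables are independent of $R$. Condition on $R$; by Lemma 3 we may assume $|R|=o(n)$. Regard each flow of $R$ as an edge between its two final counters.

A cycle in this bipartite multigraph gives a cyclic list of $2j$ distinct flows, $j\ge1$, in which consecutive flows share a counter alternately in the first and second table. A given list has this property with probability $(M')^{-2j}$. So a cycle exists with probability at most

$$\sum_{j\ge1}\big(|R|/M'\big)^{2j}=o(1).$$

If there is no cycle, then as long as unsolved flows remain, they form a nonempty forest. A leaf of that forest is a counter holding exactly one unsolved flow, which it solves. Hence all flows are solved. ∎

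## V. Conclusion

Both d-rate bounds of [2] follow from a Bloom filter and the linear inequality (4), and both hold for exact recovery of the whole vector. The argument concerns achievability only. It does not address the converse part of the density evolution theorem in [2], which those bounds do not need, and it gives no lower bound on $\beta_*(\epsilon)$.
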